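# CERTIFYING DENIALS WITHOUT SHARED HANDS: DOU DIZHU AND TIEN LEN ARE NEXP-COMPLETE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A tactical audit of a card-playing policy certifies that its opponents can deny it first place. Such certificates let the opponents see one another's hands, which the rules forbid. We determine the cost of withdrawing this concession in Dou Dizhu and Tien Len, generalized to $n$ ranks with some cards face up and the rest dealt uniformly. With shared hands, it is PSPACE-complete to decide whether a move can be refuted, whether it discards a forced win, and whether the player could have identified a winning move. With private hands, deciding whether two opponents can force a denial is NEXP-complete. It is NEXP-hard even to distinguish denial on every deal from denial with probability at most $2^{-n^c}$, on positions where a hand-sharing coalition always succeeds. Unconditionally, no system of short, efficiently checkable certificates separates these cases. Polynomial-size policies can execute all forced private-hand denials if and only if $\mathrm{NEXP}\subseteq\mathrm{P/poly}$. The proofs show that single cards and runs can enforce any public protocol with a polynomial-time referee.

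## 1 INTRODUCTION

Self-play produces strong policies for shedding games such as Dou Dizhu (Zha et al., 2021; Yang et al., 2022), but its scores say little about what well-prepared opponents could do. Anonymous (2027) audits such policies with exact search. That audit finds moves that discard a forced win and supplies a strategy with which the opponents punish them. The punishing coalition shares its hands, and certification in larger or less observable games is left as a next step.

Real partners do not share hands. The two peasants in Dou Dizhu may agree on any convention beforehand, but during play they communicate only through public moves. We ask whether an audit can certify, even roughly, what such opponents are able to achieve.

In general it cannot. Hiding the opponents' cards from the audited player leaves the forced-win problem in PSPACE. Hiding them from each other makes it NEXP-complete, with an almost maximal approximation gap. To our knowledge, these are the first traditional card games shown to be NEXP-complete.

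General hardness results for teams do not apply here. The rules are fixed, the hidden cards come from one uniform shuffle, and every move is a public signal. We first make the game itself act as a referee: the audited player can go out only by cutting its high cards into runs whose lengths are determined by the deal and by its opponents' choices. We then run a two-prover proof under this referee, using the shuffle to keep the provers ignorant of each other although they speak in public.

The paper makes three contributions:

- We embed every public protocol with a circuit referee in a position that uses only singles and runs.
- We show that the shared-hand audits are PSPACE-complete. We also show that the pooled-opponent certificate, introduced as a conservative test, is exact.
- We show that private-hand denial is NEXP-complete and inapproximable, and derive the consequences for certificates and for policy size.

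## 2 Related work

**Audits and team responses.** We take the definitions of denials, throws and the pooled game from Anonymous (2027). They build on best-defence and paranoia search (Frank & Basin, 1998; Edelkamp, 2021). Our private-hand coalition is the team with coordination before play studied by Celli & Gatti (2018).

**Complexity of card games.** PSPACE-completeness is known for open-hand trick-taking games (Bonnet et al., 2013) and for Durak (Bonnet, 2016). Hanabi is NP-hard even with full information (Baffier et al., 2016). The closest work on climbing games is positive: Kiya (2021) solves Tanhinmin, an open-hand two-player game with single cards only, efficiently.

**Teams with private information.** Bounded team games and finite-horizon decentralized control are NEXP-complete in general (Peterson & Reif, 1979; Bernstein et al., 2002). The same holds for purpose-built games on graphs (Hearn & Demaine, 2009; Demaine et al., 2020). Demaine (2014) notes that no natural game was known for this class. Li et al. (2024) show that public actions do not lower the complexity of explicitly given game trees. These reductions choose their own rules or game tree, whereas ours chooses only the cards.

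**Tools.** Our numerical encoding adapts the classical matching and partition reductions (Garey & Johnson, 1979). We use two-prover proofs (Babai et al., 1991; Feige & Lovász, 1992), the consistency test of Fortnow et al. (1994), and parallel repetition (Raz, 1998). Cryptography from a random deal goes back to Winkler (1983) and Fischer & Wright (1996). Our transfer step follows Crépeau & Kilian (1988) and Beaver (1995).

## 3 Setting and audit

A focal player $h$ and two opponents $A$ and $B$ move in this cyclic order. Any fixed number of further seats may be inserted. The deck has $n$ ordered ranks, with at most four cards per rank, and $n$ measures the input size.

The leader of a trick plays a combination. Each following player passes or beats the current play, and passing is always allowed. When all others pass, the last player to have played leads the next trick. The opponents *deny* $h$ if one of them runs out of cards first. In Dou Dizhu, $h$ is the landlord.

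**Singles and runs.** Our hard positions have at most one card of each rank and no twos or jokers. The only combinations are then singles and *runs* of consecutive ranks, of length at least three in Tien Len and five in Dou Dizhu. A play is beaten by a higher play of the same length. Our proofs hold whether or not a pass excludes a seat for the rest of the trick, so they cover both games. The upper bounds hold for the full rules.

**Audits with shared hands.** Let $s$ be a state with all hands specified and $h$ to move. We write $\mathsf{Deny}(s,a)=1$ if fully informed opponents can force a denial after action $a$. We write $\mathsf{Throw}(s,a)=1$ if, in addition, some other action forces a win.

The information state $I$ of $h$ reveals the union of the opponents' hands and each seat's card count, and every split with these counts is possible. In the *pooled game*, an opponent may play any combination from the remaining union that fits its remaining count. We write $\mathrm{SW}_{\mathrm{pool}}(I)=1$ if $h$ can force a win in that game. A throw with $\mathrm{SW}_{\mathrm{pool}}(I)=1$ is *information-chargeable*.

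**Audits with private hands.** A *position* $P$ lists each seat's face-up cards, a set of face-down cards, and how many of these each seat receives. The face-down cards are dealt uniformly with those counts. Equivalently, a uniform deal is conditioned on public knowledge of who holds certain cards.

In a pure *private-hand strategy*, each opponent's move depends only on its own hand and the public history. The coalition may mix such strategies using shared randomness. Its denial value is

$$\delta(P)=\max_{\sigma\ \text{private-hand}}\ \min_{\pi}\ \mathbb P_{\pi,\sigma}(h\text{ is denied}),$$

where $\pi$ ranges over focal policies. A pure strategy is a *sure denial* if it denies $h$ on every deal against every sequence of focal moves. One exists exactly when $\delta(P)=1$.

**Running example: a pass is a message**

Suppose $h$ holds ranks 1–5, ranks 7–12, and many cards above rank 20, while $A$ holds 14–19. Suppose also that $h$ cannot afford to lose a trick. It leads 7–12. If $A$ covers with 14–19, then $h$ must spend a high run of length six, after which 1–5 is safe. If $A$ passes, she can later cover 1–5 and make $h$ spend a high run of length five. Her choice is a public bit, and it fixes the length of a piece that $h$ must cut from its high cards.

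## 4 The cost of certification

The focal player's uncertainty is captured exactly by a perfect-information game.

**Proposition 4.1** (Pooling is exact)**.** *$\mathrm{SW}_{\mathrm{pool}}(I)=1$ if and only if a single focal strategy, using only the focal player's observations, forces a win on every deal consistent with $I$.*

**Theorem 4.2** (Shared hands)**.** *In Dou Dizhu and Tien Len, each of the following is PSPACE-complete to decide: $\mathsf{Deny}$, $\mathsf{Throw}$, $\mathrm{SW}_{\mathrm{pool}}$, and whether an action is an information-chargeable throw.*

The coalition's uncertainty has a much larger effect.

**Theorem 4.3** (Private hands)**.** *In Dou Dizhu and Tien Len, deciding whether $\delta(P)=1$ is NEXP-complete. Moreover, fix an NEXP-complete language $L$. There are a constant $c>0$ and a polynomial-time map from strings $w$ to a position $P$ with $n\ge|w|$ ranks and a circuit for a focal policy $\pi$, such that:*

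1. *For every $w$, a coalition that shares hands has a sure denial, computable in polynomial time from $w$.*
2. *If $w\in L$, there is a private-hand sure denial.*
3. *If $w\notin L$, every private-hand strategy denies $\pi$ with probability at most $2^{-n^c}$.*

The theorem therefore also applies to auditing one fixed, efficient policy. It continues to apply when the auditor already holds an executable shared-hand refutation for every deal.

Call $P$ *deniable* if $\delta(P)=1$ and *safe* if $\delta(P)\le 2^{-n^c}$.

**Corollary 4.4** (No short certificates)**.** *No set in $\mathrm{NP}\cup\mathrm{coNP}$ contains every deniable position and no safe position. In particular, no polynomial-time algorithm approximates $\delta$ within a fixed additive error below $1/2$. No polynomial-space algorithm does so unless $\mathrm{PSPACE}=\mathrm{NEXP}$.*

The first two statements need no complexity assumption. The next corollary concerns the size of a responding policy, however long it is trained.

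**Corollary 4.5** (Size of conventions)**.** *The following are equivalent.*

1. *$\mathrm{NEXP}\subseteq\mathrm{P/poly}$.*
2. *For some polynomial $Q$, every deniable position has a private-hand sure denial computed by circuits of size $Q(n)$.*
3. *For some polynomial $Q$, every deniable position has private-hand circuits of size $Q(n)$, with shared random bits, that deny every focal policy with probability at least $1/Q(n)$.*

Sections 5 and 6 give the two constructions behind these results. Appendix A contains the proofs.

## 5 Protocols played with runs

A *protocol* $\Gamma$ deals $m$ cards uniformly to $h,A,B$, with prescribed counts $m_h,m_A,m_B$. Write $d\in\{h,A,B\}^m$ for the deal. At each step $t=1,\dots,T$, a prescribed speaker announces a public bit $x_t$. A Boolean circuit $V$, the *referee*, then reads the deal and the transcript. The focal player wins if $V(d,x)=1$.

**Theorem 5.1** (Simulation)**.** *From $\Gamma$ one can compute in polynomial time a position $P(\Gamma)$ with at most one card per rank and $h$ on lead. Its face-down cards and their counts are those of $\Gamma$, and it has the following properties.*

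*(a) Let $\varphi$ be a rule choosing the bits of $h$ from earlier bits. There is a focal policy $\pi_\varphi$ such that every play against it defines a transcript $x$ obeying $\varphi$, and $h$ finishes first if $V(d,x)=1$. If $m=0$, this also holds in the pooled game. If $h$ never speaks, then $\pi_\varphi$ runs in polynomial time, and every pure private-hand strategy in $P(\Gamma)$ produces the transcripts of one pure private-hand strategy in $\Gamma$.*

*(b) Let $\sigma$ be a pure coalition strategy in $\Gamma$. There is a coalition strategy $\sigma'$ in $P(\Gamma)$ such that, if $h$ finishes first against it on deal $d$, then $V(d,x)=1$ for some transcript $x$ consistent with $\sigma$ on $d$. The strategy $\sigma'$ runs in polynomial time given $\sigma$, and it is private-hand if $\sigma$ is.*

**The referee as a cutting problem.** Let $J$ contain one *input* for each card and one for each step. Input $j$ has a *value* $z_j\in\{0,1,2\}$ and a *port* $p_j\in\{0,1\}^2$.

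For a card, the values $0,1,2$ name the holders $B,h,A$, and together they define $d(z)$. For a step, write $p_t=(e_t,b_t)$. Put $x_t=b_t$ if $h$ speaks at step $t$, and $x_t=z_t$ otherwise. Define $W(z,p)=1$ when both of the following hold:

- **(W1)** Every step has $z_t\in\{0,1\}$, and $e_t=z_{t-1}$ for $2\le t\le T$.
- **(W2)** Either the number of cards with value 2 differs from $m_A$, or $V(d(z),x)=1$.

Condition (W1) will force $h$ to take the steps in order. Condition (W2) will force $A$ to disclose her cards at the end.

Given items and bins with integer lengths, an *$\ell$-cutting* assigns every item to a bin so that the unused length of each bin is either $0$ or at least $\ell$.

**Lemma 5.2** (Cutting)**.** *From a circuit $W$ one can compute in polynomial time an integer $\ell\ge6$, items with base lengths $\lambda$, and bins, with all numbers polynomially bounded. Each input $j$ has one item, of length $\lambda_j+z_j$, and four port bins $(j,p)$. All other items are fixed at their base lengths. Moreover:*

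1. *Base lengths lie in $[\ell,2\ell-3]$ and differ pairwise by at least $3$.*
2. *Every $\ell$-cutting puts each input $j$ in one of its port bins $(j,p_j)$, and these ports satisfy $W(z,p)=1$.*
3. *If $W(z,p)=1$, an $\ell$-cutting with these ports is computable in polynomial time.*

**The position.** A *block* is a set of consecutive ranks in one hand. We lay out the following from low ranks to high. One unused rank separates successive blocks, except around face-down cards.

1. One card for each additional seat, and then a lone *exit card* for $h$.
2. One *cell* for each item, in decreasing order of base length.
3. One block of $h$ for each bin, with that bin's length.
4. A *ceiling* block of $A$, of length $\ell-1$.
5. A *reserve* of $R$ isolated cards for $B$, and then a reserve of $R$ isolated cards for $A$. Here $R$ is one more than the number of cards in parts 1–4.

Each cell ends with an opponent's block, called its *guard*.

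| Item of base length $\lambda$ | Contents of the cell, from low to high |
|---|---|
| Fixed | Block of $h$, length $\lambda$; guard of $A$, length $\lambda$ |
| Step | Short block of $h$, length $\lambda$; long block of $h$, length $\lambda+1$; guard, length $\lambda+1$ |
| Card | Long block of $h$, length $\lambda+2$; short block of $h$, length $\lambda$; the face-down card; guard of $A$, length $\lambda+1$ |

Table 1: The three kinds of cell. A step's guard belongs to $B$ if $B$ is the speaker, and to $A$ otherwise. A face-down card is adjacent to both the short block and the guard. It extends the former if $h$ holds it and the latter if $A$ does.

**Running example continued: reading a hidden card**

Take a card cell with $\lambda=5$. Here $h$ holds 1–7 and 9–13, rank 14 is face down, and $A$ holds 15–20. If $A$ has the 14, she can cover 1–7 and demand a high run of length seven. If $h$ has it, she can cover 9–14 and demand length six. If $B$ has it, she can cover 9–13 and demand length five. The demanded length names the holder.

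## 6 Two-prover proofs from a uniform deal

**Theorem 6.1** (Public two-prover proofs)**.** *Let $L\in\mathrm{NEXP}$. From $w$ one can compute in polynomial time a protocol in which $h$ never speaks, and an integer $r\ge|w|+2$, with the following properties. A hand-sharing coalition wins on every deal with a polynomial-time strategy. If $w\in L$, a private-hand strategy wins on every deal. If $w\notin L$, every private-hand strategy wins with probability at most $2^{-r}$.*

**The underlying game.** By Feige & Lovász (1992), $L$ has a polynomial-time verifier of the following form, for a polynomially bounded $r\ge|w|+2$. The verifier draws $\rho\in\{0,1\}^r$, sends $r$-bit questions $q_0(\rho),q_1(\rho)$ to two isolated provers, and receives $r$-bit answers. If $w\in L$, some provers are always accepted. Otherwise all provers are accepted with probability at most $1/2$.

Define a game $G$ without communication. Player $B$ receives $\rho$ and answers $(a_0,a_1)$. Player $A$ receives $(i,q_i(\rho))$ for a uniform bit $i$ and answers $a$. They win if the verifier accepts $(\rho,a_0,a_1)$ and $a=a_i$. We use $k=Cr^2$ parallel copies of $G$, for a large constant $C$.

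**The protocol.** Put $N=k(3r+2)$ and $m=324N$, and give each seat $m/3$ cards. Divide the cards into $81N$ quadruples. Each quadruple consists of pairs $0$ and $1$, and the cards in each pair are labeled $0$ and $1$.

*Stage 1.* For each quadruple, $B$ announces whether he holds exactly one card of each pair. Then $A$ announces whether she holds exactly one of the four cards. The quadruple is *good* if both answers are yes.

In a good quadruple, let $u_0,u_1$ be the labels of $B$'s cards, and let $\chi$ be the pair containing $A$'s card. Then $B$'s cards tell him exactly $(u_0,u_1)$, and $A$'s card tells her exactly $(\chi,u_\chi)$. The first $N$ good quadruples are split into three groups:

- In the first $kr$, the bits $u_0\oplus u_1$ form $B$'s strings $\rho_1,\dots,\rho_k$.
- In the next $kr+2k$, the bits $\chi$ form $A$'s indices $i_1,\dots,i_k$, a pad $\kappa\in\{0,1\}^{kr}$, and a secret $\theta\in\{0,1\}^k$.
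- The last $kr$ are used in Stage 2.

*Stage 2.* For each copy $l$ and each bit position, let $\mu_0,\mu_1$ be the bits of $q_0(\rho_l),q_1(\rho_l)$ in that position. Using a fresh quadruple, $A$ announces $\xi=\chi\oplus i_l$. Then $B$ announces

$$v_0=\mu_0\oplus u_\xi,\qquad v_1=\mu_1\oplus u_{1\oplus\xi}.$$

Since $v_{i_l}=\mu_{i_l}\oplus u_\chi$, player $A$ learns $q_{i_l}(\rho_l)$.

*Stage 3.* Player $A$ announces $y\in\{0,1\}^{kr}$, and her $k$ answers are defined to be $y\oplus\kappa$. Then $B$ announces his $k$ answer pairs and a guess of $(\kappa,\theta)$.

*Verdict.* The coalition loses if a Stage 1 announcement is false. Otherwise it wins if fewer than $N$ quadruples are good. In the remaining case it wins exactly when Stage 2 was followed and either all $k$ copies of $G$ are won or the guess is correct. The referee sees the deal, so it can check all of this in polynomial time.

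**Why public speech does not help.** The referee dictates every bit of the first two stages. In Stage 3, $A$ may choose $y$ to send a signal, but she then loses control of her answer $y\oplus\kappa$. Appendix A.3 makes this trade-off precise. The final guess is included only so that a hand-sharing coalition always wins.

## 7 Conclusion

With shared hands, the tactical audits of Dou Dizhu and Tien Len are PSPACE-complete, and pooling treats the audited player's uncertainty exactly. With private hands, denial is NEXP-complete and its probability cannot be efficiently approximated. In the worst case, a shared-hand refutation gives no efficient way to tell whether legal opponents succeed always or almost never.

These results are asymptotic. The reductions have large polynomial overhead and give no running-time bound for the standard deck. Theorem 4.3 uses face-up cards, and we do not know whether they can be removed. The hardness proofs also need runs of unbounded length, so they leave open Big Two and Guandan, whose straights have five cards.

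## References

Anonymous. Certifying tactical mistakes in self-play reinforcement learning. Under review at *ICLR*, 2027.

László Babai, Lance Fortnow, and Carsten Lund. Non-deterministic exponential time has two-prover interactive protocols. *Computational Complexity*, 1, 1991.

Jean-François Baffier et al. Hanabi is NP-hard, even for cheaters who look at their cards. arXiv:1603.01911, 2016.

Donald Beaver. Precomputing oblivious transfer. In *CRYPTO*, 1995.

Daniel S. Bernstein, Robert Givan, Neil Immerman, and Shlomo Zilberstein. The complexity of decentralized control of Markov decision processes. *Mathematics of Operations Research*, 27(4), 2002.

Édouard Bonnet. The complexity of playing Durak. In *IJCAI*, 2016.

Édouard Bonnet, Florian Jamain, and Abdallah Saffidine. On the complexity of trick-taking card games. In *IJCAI*, 2013.

Andrea Celli and Nicola Gatti. Computational results for extensive-form adversarial team games. In *AAAI*, 2018.

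Claude Crépeau and Joe Kilian. Achieving oblivious transfer using weakened security assumptions. In *FOCS*, 1988.

Erik D. Demaine. Algorithmic lower bounds: Fun with hardness proofs. MIT 6.890, notes for Lecture 20, 2014.

Erik D. Demaine, D. H. Hendrickson, and Jayson Lynch. Toward a general complexity theory of motion planning: Characterizing which gadgets make games hard. In *ITCS*, 2020.

Stefan Edelkamp. Knowledge-based paranoia search in trick-taking. arXiv preprint, 2021.

Uriel Feige and László Lovász. Two-prover one-round proof systems: Their power and their problems. In *STOC*, 1992.

Michael J. Fischer and Rebecca N. Wright. Bounds on secret key exchange using a random deal of cards. *Journal of Cryptology*, 9, 1996.

Lance Fortnow, John Rompel, and Michael Sipser. On the power of multi-prover interactive protocols. *Theoretical Computer Science*, 134, 1994.

Ian Frank and David Basin. Search in games with incomplete information: A case study using Bridge card play. *Artificial Intelligence*, 100, 1998.

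Michael R. Garey and David S. Johnson. *Computers and Intractability*. Freeman, 1979.

Robert A. Hearn and Erik D. Demaine. *Games, Puzzles, and Computation*. A K Peters, 2009.

Russell Impagliazzo, Valentine Kabanets, and Avi Wigderson. In search of an easy witness: Exponential time vs. probabilistic polynomial time. *Journal of Computer and System Sciences*, 65(4), 2002.

Hironori Kiya. *Algorithmic Analyses of Card-Discarding Type Games*. PhD thesis, Nagoya University, 2021.

Junkang Li, Bruno Zanuttini, and Véronique Ventos. Combinatorial games with incomplete information. In *IJCAI*, 2024.

Gary L. Peterson and John H. Reif. Multiple-person alternation. In *FOCS*, 1979.

Ran Raz. A parallel repetition theorem. *SIAM Journal on Computing*, 27(3), 1998.

Joel I. Seiferas, Michael J. Fischer, and Albert R. Meyer. Separating nondeterministic time complexity classes. *Journal of the ACM*, 25(1), 1978.

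Larry J. Stockmeyer and Albert R. Meyer. Word problems requiring exponential time. In *STOC*, 1973.

Ryan Williams. Improving exhaustive search implies superpolynomial lower bounds. *SIAM Journal on Computing*, 42(3), 2013.

Peter Winkler. The advent of cryptology in the game of bridge. *Cryptologia*, 7(4), 1983.

Guan Yang et al. PerfectDou: Dominating DouDizhu with perfect information distillation. In *NeurIPS*, 2022.

Daochen Zha et al. DouZero: Mastering DouDizhu with self-play deep reinforcement learning. In *ICML*, 2021.

# A Proofs

### A.1 THE CUTTING LEMMA

*Proof of Lemma 5.2.* We pass from the circuit to a formula, then to a selection problem, and then to lengths.

**Formula.** Introduce a variable $g_{j,z,p}$ for each input, value and port. Add clauses stating that exactly one of these is true for each $j$. Add variables and clauses for the gates of a circuit that evaluates $W$ from them, and require output 1. Call the resulting formula $\Phi$. Number its clauses $1,\dots,K$, and remove repeated literals.

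Every satisfying assignment encodes a pair $(z,p)$ with $W(z,p)=1$. Conversely, such a pair yields a satisfying assignment by evaluating the gates.

**Selection.** We define *logic bins*, each with a list of *options*. An option is a pair of *tokens*, and differently named tokens are distinct.

- For each variable $v$ and each $k\in\mathbb Z_{K+1}$, the ring bin $(v,k)$ has first option $\{\mathrm{ring}_{v,k},\mathrm{lit}_{v,k,0}\}$ and second option $\{\mathrm{ring}_{v,k+1},\mathrm{lit}_{v,k,1}\}$.
- The bin of clause $k$ has the option $\{\mathrm{own}_k,\mathrm{lit}_{v,k,a}\}$ for each of its literals "$v=a$".
- The port bin $(j,p)$ has the option $\{\mathrm{in}_j,\mathrm{lit}_{g_{j,z,p},0,1}\}$, *tagged* $z$, for each $z\in\{0,1,2\}$. It also has the options $\{\mathrm{own}_{j,p},\mathrm{spare}_{j,b}\}$ for $b=1,2,3$.

A *selection for $z$* picks pairwise disjoint options, one from each logic bin, such that any chosen option containing $\mathrm{in}_j$ has tag $z_j$.

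Consider a selection. If ring bin $(v,k)$ takes its second option, then $(v,k+1)$ must do so too. Hence all ring bins of $v$ make the same choice. Set $v=1$ if they take their first options, and $v=0$ otherwise. The token $\mathrm{lit}_{v,k,a}$ is left available exactly when $v=a$. The clause bins therefore show that $\Phi$ is satisfied.

Input $j$ has four port bins and three spare tokens. Thus exactly one port bin $(j,p_j)$ uses $\mathrm{in}_j$, and its option shows that $g_{j,z_j,p_j}=1$. It follows that $W(z,p)=1$.

Conversely, suppose $W(z,p)=1$. Orient the rings by the satisfying assignment and pick a true literal in each clause. Use $\mathrm{in}_j$ in bin $(j,p_j)$, and give the three spares to the other port bins. This is a selection for $z$.

**Lengths.** Add four padding tokens per logic bin, belonging to no option. Let $S$ be the total number of tokens and logic bins. Give each of these $S$ symbols a positive integer weight $\omega$ so that no nontrivial integer relation among the weights has coefficients of total absolute value at most 10.

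The weights can be chosen greedily. A new weight, multiplied by any of $1,\dots,10$, must avoid every signed sum of at most nine earlier weights. This excludes at most $10(2S+1)^9$ values. So all weights are at most $\bar\omega=10(2S+1)^9+1$.

Put $D=50\bar\omega$ and $\ell=90D$. The items are the tokens, together with one *filler* for each option. Their base lengths and the bin lengths are

$$\begin{aligned}
\text{token }\alpha:&\quad 100D+20\,\omega(\alpha),\\
\text{filler of option }\{\alpha,\alpha'\}\text{ in bin }\beta:&\quad 100D+20\big(\omega(\beta)-\omega(\alpha)-\omega(\alpha')\big)-\mathrm{tag},\\
\text{logic bin }\beta:&\quad 300D+20\,\omega(\beta).
\end{aligned}$$

For untagged options the last term of the filler is zero. The item of input $j$ is the token $\mathrm{in}_j$, lengthened by $z_j$.

Add one *overflow bin*, whose length makes the total bin length exceed the total base length by $160D$. The padding tokens ensure that its length is positive.

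All item lengths lie in $[99D,101D]$. Distinct items correspond to distinct linear forms in the weights, each with at most three terms. Their base lengths therefore differ by at least $20-2$. This proves part 1.

**Cuttings give selections.** In any cutting, the total unused length is

$$160D-\sum_j z_j\in[159D,160D]\subset[\ell,2\ell).$$

So all of it lies in one bin. If that were a logic bin, its items would have total length in $[140D,142D]$. This is too large for one item and too small for two. Hence every logic bin is filled exactly. Its length lies in $[300D,301D]$, so it holds exactly three items.

For a logic bin $\beta$, exact filling reads $20F+o=0$. Here $F$ is the sum of the three items' linear forms minus $\omega(\beta)$, and $o$ collects the values and tags. Since $|o|\le6$, we have $F=o=0$. The coefficients of $F$ have total absolute value at most 10, so $F$ vanishes as a formal expression.

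Comparing bin symbols shows that exactly one of the items is a filler, and that it belongs to $\beta$. Comparing token symbols shows that the other two are the tokens of its option. If that option contains $\mathrm{in}_j$, then $o=0$ says that its tag is $z_j$. The cutting thus gives a selection for $z$, which proves part 2.

For part 3, take the selection constructed above. Fill each logic bin with the tokens and filler of its chosen option, and put all other items in the overflow bin. The unused length of that bin is $160D-\sum_jz_j\ge\ell$. □

### A.2 THE SIMULATION

Lemma 5.2 shows that $P(\Gamma)$ has polynomially many ranks. The additional seats hold the lowest cards, so they can never beat a play or gain the lead. We record three facts.

**(F1)** On every deal, the cell blocks of $h$ have pairwise distinct lengths in $[\ell,2\ell)$.

**(F2)** Every opposing run of length at least $\ell$ lies in a guard, and each guard supplies at most one such run during the game. A run of length at least $\ell$ from a bin cannot be beaten. A whole cell block can be beaten only from the guard of its own cell.

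Fact (F1) follows from part 1 of the lemma. For (F2), the ceiling has length $\ell-1$, and all other opposing cards outside guards are isolated. Guards are shorter than $2\ell$ and lie below the bins. Relative to a given cell block, guards of earlier cells are too low and guards of later cells are too short.

**(F3)** If $A$ or $B$ wins a trick with both reserves intact, they can force a denial without sharing hands.

If $B$ is on lead, he leads a reserve card and $A$ overtakes it with one of hers. Then $A$ leads her non-reserve cards one at a time. Each time, $B$ covers with a reserve card before $h$ moves, $h$ must pass, and $A$ overtakes with a reserve card. At most $R$ such tricks are needed. Finally $A$ leads out her remaining reserve. The focal player never plays again.

*Proof of Theorem 5.1(a).* The policy $\pi_\varphi$ has three phases. It always takes runs from the low end of a bin, so each bin remains a block.

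*Phase 1.* For $t=1,\dots,T$, lead the long block of step $t$. By (F2), the only alternative to passing is for the guard's owner to play the whole guard. Set $z_t=1$ if this happens, and $z_t=0$ otherwise.

Set $e_t=z_{t-1}$, with $e_1=0$. Choose $b_t$ by $\varphi$ if $h$ is the speaker, and set $b_t=0$ otherwise. If the lead was covered, win the trick with a run from port bin $(t,p_t)$. This phase defines a transcript $x$ obeying $\varphi$.

*Phase 2.* For each card input $j$, lead its long block and set $p_j=(0,0)$. Only $A$ can cover, and only if she holds the face-down card. If she covers, set $z_j=2$ and win the trick from bin $(j,p_j)$. Otherwise set $z_j=1$ if $h$ holds the card, and $z_j=0$ if not.

Condition (W1) holds by construction. Every card with value 2 belongs to $A$. If there are $m_A$ of them, then $d(z)=d$. Hence $V(d,x)=1$ implies $W(z,p)=1$. If $W(z,p)=0$, the policy continues with any fixed legal rule.

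*Phase 3.* If $W(z,p)=1$, compute the cutting in part 3 of the lemma. Each run already taken from a bin had length $\lambda_j+z_j$ and came from $(j,p_j)$. It therefore agrees with this cutting.

Each cell now has one block of $h$ left. Lead these blocks in turn. If the cell's guard was played earlier, the lead cannot be covered, and the cell's item has already been cut.

Otherwise the block has exactly the length of the cell's item. If the lead is covered, win the trick with a run of that length from the item's bin. If it is not covered, lead that run on the next trick. Either way the item is cut from its assigned bin.

Finally lead the nonempty remainder of any bin, which has length at least $\ell$, and then the exit card. By (F2), $h$ wins every trick. No opponent finishes earlier, since no single is led before the exit card and every opponent holds an isolated card.

Now let $m=0$ and consider the pooled game. Unused ranks separate all opposing blocks, so pooling creates no new run. Read "covered" as covered by any seat. Additional seats have capacity one and cannot play runs. The capacities of $A$ and $B$ exceed the total length of the guards, so neither can finish. The same policy therefore works.

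If $h$ never speaks, all computations above take polynomial time. The public history before the speaker's decision at step $t$ is determined by $x_1,\dots,x_{t-1}$. Under a pure private-hand strategy, $x_t$ is thus a function of these bits and the speaker's face-down cards. These functions form the required strategy in $\Gamma$. □

*Proof of Theorem 5.1(b).* The strategy $\sigma'$ applies (F3) as soon as the coalition wins a trick. Until then it uses two rules and otherwise passes.

- If $h$ leads a play shorter than $\ell$, then $A$ beats it from the ceiling. The ceiling is above every focal card, so she wins the trick.
- Each cell has one *designated* block of $h$. If $h$ leads a run of length at least $\ell$ from it, the guard's owner covers that run.

In a fixed cell the only block is designated. In a card cell, $A$ designates the long block if she holds the face-down card, and the short block otherwise. Step cells are treated next. In every case the guard is at least as long as the designated block, and that block supplies at most one run of length at least $\ell$. The second rule is therefore legal.

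For input $j$, write the length of the designated block as $\lambda_j+z_j$. On the card inputs this gives $d(z)=d$.

A step is *opened* when $h$ first leads a run of length at least $\ell$ from its cell. Its designation is made at that moment. While steps have been opened in the order $1,2,\dots,t$, the owner of guard $t$ acts as follows.

- If the owner is the speaker, it sets $z_t$ to the bit prescribed by $\sigma$ after $x_1,\dots,x_{t-1}$. Its cover or pass makes this bit public.
- If $h$ is the speaker, the owner designates the block just led and covers it. The bin from which $h$ answers shows $p_t$, and hence $x_t=b_t$.

An answer that does not come from one of the step's port bins is read as port $(0,0)$.

Suppose the order is first broken by opening step $t$. Then $t\ge2$, and step $t-1$ is still unopened. The owner of guard $t$ designates the block just led and covers it, so that the answer shows $e_t$. When step $t-1$ is later opened, its guard's owner sets $z_{t-1}=1-e_t$. At all other remaining steps, the first block led is designated.

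These rules use only the public history, the acting seat's cards, and calls to $\sigma$. So $\sigma'$ is efficient given $\sigma$, and it is private-hand if $\sigma$ is.

Suppose $h$ finishes first. By (F3), it leads every trick. By the first rule, every trick before the last has length at least $\ell$. The exit card is isolated, so it is the last play, and all other focal plays are runs of length at least $\ell$.

By (F1), every cell block must then be played whole. The coalition covers only leads from cell blocks, and these blocks have distinct lengths. So no cell block is used as an answer. Consequently every designated block is led, is covered, and is answered by a run of equal length from a bin. The other cards of each bin leave in runs of length at least $\ell$.

The answers therefore form an $\ell$-cutting for $z$. By part 2 of the lemma, each input was answered from one of its port bins, and $W(z,p)=1$. Condition (W1) now shows that the steps were opened in order, since otherwise some $z_{t-1}$ equals $1-e_t$. Hence $x$ is consistent with $\sigma$ on $d$. Since $d(z)=d$, exactly $m_A$ cards have value 2, and (W2) gives $V(d,x)=1$. □

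### A.3 THE PUBLIC TWO-PROVER PROOF

*Proof of Theorem 6.1.* The protocol has a fixed order of speakers and polynomial size.

A hand-sharing coalition follows Stages 1 and 2, after which $B$ announces $(\kappa,\theta)$. It wins on every deal. If $w\in L$, a private-hand coalition follows Stages 1 and 2 and answers as the always-accepted provers would, with $A$ adding the pad. It also wins on every deal.

Assume from now on that $w\notin L$.

**The value of the underlying game.** A pure strategy of $A$ in $G$ defines two provers, one for each value of $i$. Their answers are rejected for at least half of the strings $\rho$. On such a string, $B$ is either rejected or disagrees with $A$ for at least one value of $i$. So $G$ has value at most $3/4$.

Raz (1998) gives an absolute constant $\gamma>0$ with the following property. If a two-prover one-round game has value at most $3/4$ and answers of total length at most $3r$, then its $k$-fold parallel repetition has value at most

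$$\eta=2^{-\gamma k/r}.$$

Write $X=(i_l,q_{i_l}(\rho_l))_{l\le k}$ and $Y=(\rho_l)_{l\le k}$ for the questions of $G^k$.

**Two simplifications.** It suffices to bound pure strategies. We may assume that they follow Stages 1 and 2. Indeed, replacing their messages in those stages by the prescribed ones turns no win into a loss.

Next, deal each card independently and uniformly to one of the three seats, and extend the strategies arbitrarily to other hand sizes. The equal split is a most likely count vector, and there are at most $(m+1)^2$ count vectors. Conditioning on it recovers the true deal and multiplies any probability by at most $(m+1)^2$.

Under independent dealing, each quadruple is good with probability $8/81$. The expected number of good quadruples is $8N$. By the Chernoff bound, there are fewer than $N$ with probability at most $e^{-3N}\le2^{-k}$.

Otherwise, condition on the Stage 1 messages and on the holders of all cards outside the $N$ quadruples in use. The triples $(u_0,u_1,\chi)$ of those quadruples are then independent and uniform.

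**The first two stages reveal only the questions.** Let $\Omega$ consist of the pairs $(\chi,u_\chi)$ in the first group, the pairs $(u_0,u_1)$ in the second group, and the messages $(\xi,v_0,v_1)$ in the third.

We claim that $\Omega$ is independent of the uniform tuple $(\rho,i,\kappa,\theta)$. In the first group, $(u_0,u_1,\chi)\mapsto(u_0\oplus u_1,\chi,u_\chi)$ is a bijection. In the second, $\chi$ is independent of $(u_0,u_1)$. In the third, $(u_0,u_1,\chi)\mapsto(\xi,v_0,v_1)$ is a bijection for every fixed outcome of the first two groups. This proves the claim.

Fix $\Omega$. Then $A$'s hand is a function of $(X,\kappa,\theta)$, and $B$'s hand is a function of $Y$. This is immediate in the first two groups. In the third it follows from

$$\chi=\xi\oplus i_l,\qquad u_\chi=v_{i_l}\oplus\mu_{i_l},\qquad u_\xi=v_0\oplus\mu_0,\qquad u_{1\oplus\xi}=v_1\oplus\mu_1.$$

So Stage 3 consists of a message $y=f(X,\kappa,\theta)$ followed by a message $g(Y,y)$.

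**The guess.** For fixed $(X,Y)$, the guess takes at most $2^{kr}$ values as $y$ varies. The pair $(\kappa,\theta)$ is uniform on $2^{kr+k}$ values. The guess is therefore correct with probability at most $2^{-k}$.

**The answers.** Fix $\theta$ as well, and define the list

$$\Lambda(X,y)=\{\,y\oplus\kappa:\ f(X,\kappa,\theta)=y\,\}.$$

Each pad contributes one entry to one list, so $\sum_y|\Lambda(X,y)|=2^{kr}$ for every $X$. Given the questions and $B$'s answers, at most one answer vector of $A$ wins $G^k$. The probability of winning all $k$ copies is thus

$$\mathbb E_{X,Y}\Big[2^{-kr}\sum_y\mathbf 1\{\Lambda(X,y)\text{ contains an answer that wins with }g(Y,y)\}\Big].\tag{1}$$

This is the probability of the displayed event when $y$ is uniform and *independent* of $(X,Y)$.

For such a $y$, the list has mean size one. So it has size above $\tau$ with probability at most $1/\tau$.

To handle shorter lists, consider the following strategy for $G^k$, which uses no communication. The players share a uniform $y$. Player $B$ answers according to $g(Y,y)$. Player $A$ picks a uniform member of $\Lambda(X,y)$ if there is one. Whenever the event in (1) occurs with a list of size at most $\tau$, this strategy wins with probability at least $1/\tau$. Its overall winning probability is at most $\eta$.

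Hence (1) is at most $1/\tau+\tau\eta$. Taking $\tau=\eta^{-1/2}$ gives $2\sqrt\eta$.

**Total.** Under the true deal, the coalition wins with probability at most

$$(m+1)^2\big(2\cdot2^{-k}+2\cdot2^{-\gamma k/(2r)}\big).$$

Here $k=Cr^2$ and $m\le1296\,Cr^3$. For a sufficiently large constant $C$, this is at most $2^{-r}$ for all $r\ge2$. □

### A.4 SHARED HANDS

*Proof of Proposition 4.1.* Every real play is a legal pooled play, and the pooled state is observable to $h$. A winning pooled strategy therefore wins on every deal. This direction is due to Anonymous (2027).

Conversely, let an observation-based strategy win on every deal, and use it in the pooled game. Along any pooled trajectory, the opponents play disjoint sets of cards, each within that seat's count. Give each seat the cards it played, and distribute the rest to complete the counts. This is a deal consistent with $I$.

The trajectory is legal on this deal. Each play comes from the player's hand, passing is always allowed, and seats finish at the same moments. So the strategy is defined along every pooled trajectory it generates, and each complete such trajectory ends with $h$ finishing first. □

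*Proof of Theorem 4.2.* A game lasts $O(n)$ moves, and legality can be checked in polynomial time. Depth-first search decides the open-hand and pooled games in polynomial space. All four problems are therefore in PSPACE.

For hardness we reduce from quantified Boolean formulas, whose truth is PSPACE-complete (Stockmeyer & Meyer, 1973). Take the protocol with $m=0$ in which $h$ speaks the existential variables, $A$ speaks the universal ones, and $V$ evaluates the matrix. Let $s$ be the resulting open-hand state and $I$ its information state.

If the formula is true, Theorem 5.1(a) gives a strategy that wins the pooled game, and hence wins at $s$. Its first action $a_1$ leads the long block of step 1, regardless of $\varphi$. If the formula is false, Theorem 5.1(b) shows that every action loses at $s$, and hence in the pooled game.

Let $a_0$ be the action that leads the exit card. It always loses, because $A$ beats it from the ceiling and (F3) applies. Thus the formula is true if and only if $\mathrm{SW}_{\mathrm{pool}}(I)=1$, if and only if $a_0$ is a throw, if and only if $a_0$ is an information-chargeable throw. It is false if and only if $\mathsf{Deny}(s,a_1)=1$. Since PSPACE is closed under complement, all four problems are PSPACE-hard. □

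### A.5 PRIVATE HANDS

*Proof of Theorem 4.3.* A pure private-hand strategy is a table indexed by seat, hand and public history. It has size $2^{\mathrm{poly}(n)}$. One can guess the table and check it against all deals and all focal move sequences in exponential time. So deciding $\delta(P)=1$ is in NEXP.

Now apply Theorem 5.1 to the protocol of Theorem 6.1. Part (b) turns the two strategies that win on every deal into sure denials, which proves statements 1 and 2.

Since $h$ never speaks, part (a) gives one polynomial-time policy $\pi$, and hence a circuit for it. A pure private-hand strategy can deny $\pi$ only on deals where its induced protocol strategy wins. If $w\notin L$, this has probability at most $2^{-r}$. Averaging extends the bound to shared randomness.

Finally, $|w|\le m\le n\le r^{O(1)}$, so $2^{-r}\le2^{-n^c}$ for some constant $c>0$. This proves statement 3, and NEXP-hardness follows. □

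*Proof of Corollary 4.4.* The reduction maps $L$ into any separating set, and maps its complement outside that set. A separating set in NP would give $\mathrm{NEXP}=\mathrm{NP}$, contrary to the nondeterministic time hierarchy (Seiferas et al., 1978).

A separating set in coNP would give $\mathrm{NEXP}\subseteq\mathrm{coNP}\subseteq\mathrm{EXP}$. Then NEXP is closed under complement, and again $\mathrm{NEXP}=\mathrm{NP}$.

An approximation with fixed error below $1/2$, compared with the threshold $1/2$, separates deniable from safe positions for all large $n$. This gives the remaining claims. □

*Proof of Corollary 4.5.* We use two results of Impagliazzo et al. (2002), the second in the form given by Williams (2013). First, $\mathrm{NEXP}\subseteq\mathrm{P/poly}$ if and only if $\mathrm{NEXP}=\mathrm{MA}$. Second, suppose $\mathrm{NEXP}\subseteq\mathrm{P/poly}$. Then, for every exponential-time verifier, each input that has a witness has one that is the truth table of a polynomial-size circuit.

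Applying the second result to the table verifier above shows that statement 1 implies statement 2. Statement 2 plainly implies statement 3.

Assume statement 3. On input $w$, a verifier computes $(P,\pi)$ and receives circuits for the opponents from a prover. It samples polynomially many games against $\pi$. Each circuit is given only its own hand, the public history and the shared random bits, and illegal outputs are replaced by a fixed legal move. Deals are sampled to within exponentially small error. The verifier accepts if any sampled game ends in a denial.

If $w\in L$, suitable circuits deny $\pi$ with probability at least $1/Q(n)$ per game, so $O(Q(n))$ games give acceptance probability at least $2/3$. If $w\notin L$, all circuits are accepted with probability at most $\mathrm{poly}(n)\,2^{-n^c}$, up to the sampling error. This is below $1/3$ for all but finitely many $w$. Hence $L\in\mathrm{MA}$, so $\mathrm{NEXP}=\mathrm{MA}$, and statement 1 follows. □
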